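# Near-optimality of conic descent among methods that combine projected negative gradients, and application to SVM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a convex function with Lipschitz gradient over a closed convex cone, by methods that start at the origin and form linear combinations of projections of negative gradients onto the cone. The basic method of this type, conic descent, has error $O(1/N)$ after $N$ projections. We prove that in high dimension this rate cannot be improved by more than a power of $\log N$. For every $N$ we obtain one problem, on the nonnegative cone of an $L^2$ space, on which all such methods have error at least of order $1/(N\log^9N)$, whatever their step sizes, momentum, memory or parallelism. Finite-dimensional versions follow for deterministic methods. For quadratic objectives, including the dual hard-margin SVM problem, we give a method of the same class with the optimal rate $O(1/N^2)$.

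*Keywords:* optimization on convex cones, conic descent, gradient projection, acceleration, lower complexity bound, M-matrix, hard-margin SVM

*2020 MSC:* 90C25, 90C52, 90C60

## 1 Introduction

Consider the problem

$$\min_{\alpha\in\Omega}J(\alpha),\tag{1.1}$$

where $\Omega$ is a nonempty closed convex cone in a real Hilbert space $E$, and $J:E\to\mathbb R$ is convex with $L$-Lipschitz gradient. We assume that a solution $\bar\alpha$ exists. We write $(.,.)$ for the inner product and $P_\Omega$ for the projection onto $\Omega$, and we set

$$D(\alpha)=P_\Omega(-\nabla J(\alpha)).$$

On a cone of nonnegative vectors or functions, $D(\alpha)$ is the positive part of $-\nabla J(\alpha)$.

A point $\alpha\in\Omega$ solves (1.1) exactly when $(\nabla J(\alpha),\alpha)=0$ and $D(\alpha)=0$. Starting from these two conditions, Bessi and Soumare [4] proposed to alternate a search along the ray through the iterate with a search in the direction $D$. They studied convergence for strongly convex $J$, and observed slow progress on ill-conditioned support vector machines (SVM). Their algorithm is the Euclidean case of the conic descent method of Duchi, Hinder, Naber and Ye [8], whose rate is $O(1/N)$. The momentum variant of Li and Giannakis [12] has a bound of the same order.

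The classical gradient projection algorithm projects $\alpha-r\nabla J(\alpha)$ instead. It can be accelerated by momentum [14], and also by long steps alone [5]. We ask whether any way of using the directions $D(\alpha)$ achieves the same. To cover all such ways at once, define

$$V_0=\{0\},\qquad V_{k+1}=\overline{\operatorname{span}}\,\big(V_k\cup D(V_k)\big).\tag{1.2}$$

A method that starts at $0$ and combines directions linearly stays in $V_N$ during $N$ rounds of evaluations of $D$. This remains true if it uses negative or random coefficients, exact subspace searches, infeasible points, or arbitrarily many evaluations per round.

Our main result, Theorem 3.5, gives for every $N$ a problem on the nonnegative cone of an $L^2$ space such that

$$J(\alpha)-J(\bar\alpha)\ge\delta_N\,L\|\bar\alpha\|^2\quad\forall\,\alpha\in V_N,\qquad \delta_N=\frac1{40000\,N(\log_24N)^9}.\tag{1.3}$$

Conic descent is therefore optimal in its class up to a logarithmic factor. The constants in (1.3) have not been optimized.

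Two comparisons show where the difficulty lies. If gradients may be averaged *before* they are projected, the rate $O(1/N^2)$ is available [15, 18]. Averaging and projecting in the opposite order thus loses almost all of the acceleration. If $J$ is quadratic, the rate $O(1/N^2)$ is attained inside the spaces (1.2), as we show in Proposition 4.1. This differs from ordinary first-order optimization, where quadratics already give the worst-case order [13, 14].

Several limits on acceleration are known. Dragomir, Taylor, d'Aspremont and Bolte [6] proved an $\Omega(1/N)$ bound for Bregman methods under relative smoothness, using examples that tend to nonsmooth functions. Aguirre and Ostrovskii [1] treated the entropy kernel. In our problem, smoothness and projection are both Euclidean.

The bounds for linear minimization oracles have order $1/N$ on the simplex [11] and $1/N^2$ on strongly convex sets [10]. They come from quadratic objectives, which cannot yield (1.3). The results on the heavy-ball method [9] and on step size schedules [19] concern particular recursions, whereas (1.3) allows all linear combinations. To our knowledge, no bound stronger than the classical $\Omega(1/N^2)$ was known for the class (1.2).

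Our proof uses the interpolation inequalities and the duality of performance estimation [7, 17]. Instead of writing down a hard function, we show that no combination of these inequalities can certify a fast rate. The multipliers of such a certificate form an M-matrix, and we bound it by a recursion on Schur complements.

Section 2 recalls conic descent and its rate. Section 3 proves (1.3) and its finite-dimensional consequences. Section 4 treats quadratic objectives and the hard-margin SVM.

## 2 A review of the conic descent algorithm

The characterization of the projection onto a cone gives

$$(-\nabla J(\alpha),D(\alpha))=\|D(\alpha)\|^2,\qquad(-\nabla J(\alpha),x)\le(D(\alpha),x)\quad\forall\,x\in\Omega.\tag{2.1}$$

We recall the algorithm of [4, 8], assuming that its line searches have solutions.

**Algorithm (1)**

- Set $\alpha^0=0$.
- For $k\ge0$:
  - choose $t_k\in\arg\min_{t\ge0}J(t\alpha^k)$ and set $\beta^k=t_k\alpha^k$;
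  - set $d^k=D(\beta^k)$ and choose $r_k\in\arg\min_{r\ge0}J(\beta^k+rd^k)$;
  - set $\alpha^{k+1}=\beta^k+r_kd^k$.

The following estimate is essentially that of [8].

**Proposition 2.1.** For $N\ge1$, we have $\beta^N\in\Omega\cap V_N$ and $J(\beta^N)-J(\bar\alpha)\le2L\|\bar\alpha\|^2/N$.

**Proof.** The inclusion follows by induction. Let $\varepsilon_k=J(\beta^k)-J(\bar\alpha)$. The radial search gives $(\nabla J(\beta^k),\beta^k)=0$. By convexity and (2.1), $\varepsilon_k\le\|d^k\|\,\|\bar\alpha\|$. Comparison with the step $1/L$ gives $\varepsilon_{k+1}\le\varepsilon_k-\|d^k\|^2/(2L)$. Hence $1/\varepsilon_{k+1}\ge1/\varepsilon_k+1/(2L\|\bar\alpha\|^2)$ as long as $\varepsilon_{k+1}>0$. □

## 3 A lower bound on the nonnegative cone

### 3.1 A matrix inequality

Let $I$ be a finite set in which every index has an integer *level*. In the application, indices are evaluations of $D$ and levels are rounds. We write $e$ for a vector of ones. Inequalities between vectors, the minimum $u\wedge d$ and the parts $v_\pm$ are taken componentwise.

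A pair $(M,H)$ of real $I\times I$ matrices is *admissible* if:

- **(A1)** $M_{ij}\le0$ for $i\ne j$, $Me\ge0$, $M^Te\ge0$, and $(Mv,v)>0$ for $v\neq0$;
- **(A2)** $H_{ij}=0$ unless $j$ has a lower level than $i$;
- **(A3)** $(Mv,v+Hv_+)\ge0$ for all $v\in\mathbb R^I$.

The matrix $H$ will hold the coefficients of a method, and $M$ the multipliers of a convergence proof. Our aim is to bound $(Me,He)/(Me,e)$, which is an average of the total step sizes $\sum_jH_{ij}$.

Put

$$|v|=(Mv,v)^{1/2},\qquad B(u,d)=(Mu,Hd),\qquad m(u)=(Mu,e).$$

Then $|\cdot|$ is a norm, and (A3) reads $|v|^2+B(v,v_+)\ge0$. We call $u$ a *potential* if $Mu\ge0$, and we call $m(u)$ its *mass*. We need four standard consequences of (A1); see [3] for background.

- Potentials are nonnegative, so $M^{-1}$ has nonnegative entries. Indeed, $0\le(Mu,u_-)\le-|u_-|^2$.
- The minimum of two potentials is a potential. Indeed, $(M(u\wedge d))_i\ge(Mu)_i$ wherever $u_i\le d_i$, and symmetrically.
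- The mass $m(u)=(u,M^Te)$ is nondecreasing in $u$.
- A potential $u\le e$ satisfies $|u|^2\le m(u)$.

Split $I$ into nonempty sets $I_1$ and $I_2$, with all levels in $I_1$ lower than all levels in $I_2$. In block notation $H_{12}=0$. Define

$$S=M_{11}-M_{12}M_{22}^{-1}M_{21},\qquad\hat u=M_{22}^{-1}(Mu)_2.$$

Subscripts 1 and 2 on $B$ and $m$ refer to the pairs $(S,H_{11})$ and $(M_{22},H_{22})$.

**Lemma 3.1.** If $(M,H)$ is admissible, so are $(S,H_{11})$ and $(M_{22},H_{22})$. If $u$ is a potential for $M$, then $u_1$ is a potential for $S$, and $u_2$ and $\hat u$ are potentials for $M_{22}$. Moreover,

$$\hat u\le u_2,\qquad m_1(u_1)\le m(u),\qquad m_2(\hat u)\le m(u),$$

and for every $d$,

$$B(u,d)=B_1(u_1,d_1)+B((0,\hat u),d).\tag{3.1}$$

**Proof.** The matrix $M_{22}$ inherits (A1). Applying (A3) to $(0,v_2)$ shows that $(M_{22},H_{22})$ is admissible.

For a vector $v_1$, put $\bar v=(v_1,-M_{22}^{-1}M_{21}v_1)$, so that $M\bar v=(Sv_1,0)$. This gives $(Sv_1,v_1)=|\bar v|^2$, and (A3) at $\bar v$ becomes (A3) for $(S,H_{11})$. Since $M_{22}^{-1}\ge0$, the off-diagonal entries of $S$ are nonpositive. The identity

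$$Su_1=(Mu)_1-M_{12}M_{22}^{-1}(Mu)_2$$

shows that $Mu\ge0$ implies $Su_1\ge0$. Taking $u=e$, for both $M$ and $M^T$, completes (A1) for $S$.

Now let $u$ be a potential. Then $M_{22}\hat u=(Mu)_2\ge0$ and $M_{22}u_2=(Mu)_2-M_{21}u_1\ge0$. The first relation also gives $m_2(\hat u)\le m(u)$. Let $\bar u$ be the above extension of $u_1$. We have $u=\bar u+(0,\hat u)$, and both terms are nonnegative. Hence $\hat u\le u_2$ and $m_1(u_1)=m(\bar u)\le m(u)$. Finally, $B(\bar u,d)=B_1(u_1,d_1)$ gives (3.1). □

Fix $\Gamma>0$. For an integer $\ell\ge1$ and a real $\rho\ge1$, let $w(\ell,\rho)$ be the supremum of $B(u,d)$ over:

- all admissible pairs with at most $\ell$ distinct levels and $\max_i\sum_j|H_{ij}|\le\Gamma$;
- all potentials $u,d\le e$ with $m(u)\le1$ and $m(d)\le\rho$.

The function $w$ is nondecreasing in both arguments, $0\le w\le\Gamma$, and $w(1,\rho)=0$. The number $\Gamma$ only ensures that $w$ is finite, and it will not enter our estimates.

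Consider one of the pairs in this definition, potentials $u,d\le e$, and $s>0$. Replacing $M$ by $M/s$ shows that

$$B(u,d)\le s\,w(\ell,\rho)\qquad\text{if }m(u)\le s,\ m(d)\le\rho s.\tag{3.2}$$

Next apply (A3) to $u+d\ge0$, and bound three of the four resulting $B$-terms by (3.2). We obtain

$$-B(u,d)\le s\,\big(3w(\ell,1)+4\big)\qquad\text{if }m(u)\le s,\ m(d)\le s.\tag{3.3}$$

The next lemma is the central step. Its first part reduces the number of levels at the cost of a larger mass ratio. Its second part reduces the mass ratio again.

**Lemma 3.2.** Let $r,\ell\ge1$ be integers and let $\rho\ge1$.

i) If $K\ge4r\rho$, then $w(r\ell,\rho)\le\frac43r\,\big[w(\ell,K)+3w(\ell,1)+8K\big]$.

ii) $w(\ell,\rho^2)\le6w(\ell,\rho)+14\rho^2$.

**Proof.** i) Take $M,H,u,d$ as in the definition of $w(r\ell,\rho)$, and put

$$C=w(\ell,K)+3w(\ell,1)+8K+\frac{w(r\ell,\rho)}{4r}.$$

If there are at most $\ell$ levels, then $B(u,d)\le C$. Otherwise let $I_2$ consist of the highest $\ell$ levels, and set

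$$\tilde u=(0,\hat u),\qquad p=d_2\wedge K\hat u,\qquad\tilde p=(0,p),\qquad v=d-K\tilde u.$$

Then $v_+=d-\tilde p$, and (A3) gives

$$K\,B(\tilde u,d)\le K\,B(\tilde u,\tilde p)-B(d,\tilde p)+B(d,d)+|v|^2.\tag{3.4}$$

By Lemma 3.1, the vectors $\hat u$, $\hat d$ and $p$ are potentials for $M_{22}$ bounded by $e$. Their masses are at most $1$, $\rho$ and $K$, respectively. Since $H\tilde p=(0,H_{22}p)$, the first two terms on the right of (3.4) involve only the last $\ell$ levels:

$$B(\tilde u,\tilde p)=B_2(\hat u,p)\le w(\ell,K),\qquad-B(d,\tilde p)=-B_2(\hat d,p)\le K\big(3w(\ell,1)+4\big).$$

Also $B(d,d)\le\rho\,w(r\ell,\rho)$ and $|v|\le\sqrt\rho+K\le2K$. Dividing (3.4) by $K$, we get $B(\tilde u,d)\le C$.

By (3.1), $B(u,d)\le B_1(u_1,d_1)+C$. The data $S,H_{11},u_1,d_1$ satisfy the same hypotheses with $\ell$ fewer levels. Repeating the argument gives $B(u,d)\le rC$. Thus $w(r\ell,\rho)\le rC$, and we move the finite term $w(r\ell,\rho)/4$ to the left.

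ii) Take $M,H,u,d$ as in the definition of $w(\ell,\rho^2)$. The potential $p=d\wedge\rho u$ satisfies $p\le e$ and $m(p)\le\rho$. Set

$$v=(d-\rho u)_+-\rho(\rho u-d)_+=d+(\rho-1)p-\rho^2u.$$

Then $v_+=d-p$, and (A3) gives

$$\rho^2B(u,d)\le\rho^2B(u,p)+B(d,d)-B(d,p)+(\rho-1)\big[B(p,d)-B(p,p)\big]+|v|^2.$$

From (3.2) and (3.3),

$$B(u,p)\le w(\ell,\rho),\qquad B(p,d)\le\rho\,w(\ell,\rho),\qquad B(d,d)-B(d,p)\le\rho^2\big(4w(\ell,1)+4\big).$$

By (A3), $-B(p,p)\le|p|^2\le\rho$. Finally, $|v|\le\rho+\rho^{3/2}+\rho^2\le3\rho^2$. Therefore

$$B(u,d)\le2w(\ell,\rho)+4w(\ell,1)+5+9\rho^2\le6w(\ell,\rho)+14\rho^2.\qquad\square$$

**Proposition 3.3.** Let $N\ge1$. Every admissible pair with at most $N+1$ levels satisfies

$$(Me,He)\le9216\,N(\log_24N)^9\,(Me,e).$$

**Proof.** Choose $\Gamma\ge\max_i\sum_j|H_{ij}|$. For integers $n\ge0$, put $\rho_n=12\cdot2^{n/2}$ and $\omega_n=2^{-n}w(2^n,\rho_n)$. Then $\omega_0=0$.

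Let $n<n'\le4n/3+1$ and $r=2^{n'-n}$. We have

$$4r\rho_{n'}=48\cdot2^{3n'/2-n}\le48\cdot2^{3/2}\cdot2^n\le\rho_n^2.$$

We may therefore apply Lemma 3.2 i) with $K=\rho_n^2$, followed by ii). This yields

$$w(2^{n'},\rho_{n'})\le12r\,w(2^n,\rho_n)+\tfrac{88}3r\rho_n^2,$$

that is, $\omega_{n'}+384\le12(\omega_n+384)$.

The largest allowed step, from $n$ to $\lfloor4n/3\rfloor+1$, multiplies $n+1$ by at least $4/3$. Any given $n$ is thus reached from $0$ in at most $\lceil\log_{4/3}(n+1)\rceil$ steps. Since $12<(4/3)^9$, we obtain $\omega_n\le384\cdot12\,(n+1)^9$.

Take $n=\lfloor\log_2N\rfloor+1$, so that $N+1\le2^n\le2N$ and $n+1\le\log_24N$. It remains to apply (3.2) with $u=d=e$ and $s=m(e)$. □

### 3.2 Construction of the hard problem

We first obtain finitely many prescribed values. Let $H$ satisfy (A2). Given vectors $z$ and $u_i$, with $u_i$ playing the role of a negative gradient, put

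$$x_i=\sum_jH_{ij}(u_j)_+,\qquad\xi_i=x_i+u_i.$$

For real numbers $c_i$, consider the inequalities

$$\begin{aligned}
c_i-c_j+(u_j,\xi_i-\xi_j)&\ge0&&(i\ne j),\\
-c_j+(u_j,z-\xi_j)&\ge0,\\
c_j-\delta_N\|z\|^2&\ge0.
\end{aligned}\tag{3.5}$$

The last two imply $c_j\ge0$ and $\|u_j\|^2+c_j\le(u_j,z-x_j)$. Define $C_j=1+\sum_k|H_{jk}|C_k$ by induction on the level. The same induction gives

$$\|u_j\|\le C_j\|z\|,\qquad0\le c_j\le C_j^2\|z\|^2.\tag{3.6}$$

**Lemma 3.4.** Suppose that $I$ is finite and has at most $N+1$ levels. Then, for some $n$, the system (3.5) has a solution with $u_i\in\mathbb R^n$, $z\in\mathbb R^n_+$ and $\|z\|=1$.

**Proof.** Call a set of data *elementary* in either of the following cases:

- $n=1$, $c=0$, $z\ge0$ and $z^2+\sum_iu_i^2=1$;
- $u=0$, $z=0$, and $c$ is a canonical basis vector.

Let $\mathcal K$ be the compact set of vectors formed by the left-hand sides of (3.5) at elementary data.

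Suppose that a convex combination of points of $\mathcal K$ is nonnegative. Multiply each scalar datum $(u,z)$ by the square root of its weight, and use the results as separate coordinates. Combine the vectors $c$ linearly. This gives a solution of (3.5) with $\|z\|^2+\sum_i\|u_i\|^2+\sum_ic_i=1$. By (3.6), $z\ne0$, and rescaling proves the lemma.

Otherwise, strict separation gives multipliers $\lambda_{ij},a_j,\pi_j\ge0$ for the three lines of (3.5) whose combination is negative on $\mathcal K$. Define

$$M_{ij}=-\lambda_{ij}\quad(i\ne j),\qquad M_{jj}=a_j+\sum_{i\ne j}\lambda_{ij}.$$

Then $M^Te=a$. The coefficient of $c_i$ in the combination is $\pi_i-(Me)_i$, so $Me>\pi\ge0$. The matrix $M+M^T$ is therefore strictly diagonally dominant with positive diagonal, and (A1) holds.

By homogeneity, the scalar data give

$$-(Mu,u+Hu_+)+z\,(a,u)-\delta_N(\pi,e)z^2<0$$

for all $(u,z)\ne0$ in $\mathbb R^I\times\mathbb R_+$. With $z=0$ we obtain (A3), so $(M,H)$ is admissible. Now take $u=e$ and $z=1/(2\delta_N)$. Since $(\pi,e)<(a,e)=(Me,e)$, we get

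$$\frac{(Me,e)}{4\delta_N}<(Me,e)+(Me,He).$$

This contradicts Proposition 3.3 and the value of $\delta_N$. □

**Theorem 3.5.** Let $N\ge1$ and $L,R>0$. There exist a finite Borel measure $\nu$ on a compact metric space and a convex function $J$ on $E=L^2(\nu)$, with $L$-Lipschitz gradient, for which the following holds on the cone $\Omega=\{\alpha\in E:\alpha\ge0\}$. The function $J$ attains its minimum over $E$ at a point $\bar\alpha\in\Omega$ with $\|\bar\alpha\|=R$, and

$$J(\alpha)-J(\bar\alpha)\ge\delta_NLR^2\qquad\forall\,\alpha\in V_N.$$

**Proof.** Replacing $J$ by $LR^2J(\cdot/R)$ does not change the spaces $V_k$. We may thus assume $L=R=1$.

*Step 1: listing all rational combinations.* We build a countable set $I$ with $N+1$ levels. Level 1 has one index, whose row in $H$ is zero. Level $k+1$ has one index $i$ for each finitely supported family $(H_{ij})_j$ of rational numbers indexed by levels $1,\dots,k$. Define the numbers $C_j$ as before, and choose $\kappa_j>0$ with $\sum_j\kappa_jC_j^2\le1$. The set

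$$X=\Big\{(z,(u_j)_{j\in I}):\ z\ge0,\ z^2+\sum_j\kappa_ju_j^2\le1\Big\}$$

is compact and metrizable in the product topology. We regard $z$ and $u_j$ as continuous functions on $X$.

*Step 2: solving the whole system.* Write $I$ as an increasing union of finite sets $F$ such that $i\in F$ and $H_{ij}\ne0$ imply $j\in F$. For each $F$, take a solution in $\mathbb R^n$ from Lemma 3.4 and put $u_j=0$ for $j\notin F$. For each coordinate $s\le n$, let

$$\tau_s^2=z(s)^2+\sum_j\kappa_ju_j(s)^2.$$

If $\tau_s>0$, place a mass $\tau_s^2$ at the point $(z(s),u(s))/\tau_s$ of $X$. By (3.6), the resulting measure $\nu_F$ has total mass at most 2. By homogeneity, the coordinate functions satisfy $\|z\|=1$ and (3.5) in $L^2(\nu_F)$, for indices in $F$.

Along a subsequence, $\nu_F$ converges weakly to a measure $\nu$, and every $c_j$ converges. Each inner product in (3.5) is the integral of a continuous function. Hence $\|z\|=1$ and all the inequalities (3.5) hold in $L^2(\nu)$.

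*Step 3: interpolation.* Define

$$h(\xi)=\max\Big\{0,\ \sup_j\big[c_j-(u_j,\xi-\xi_j)\big]\Big\},\qquad J(\alpha)=\min_{\xi\in E}\Big\{h(\xi)+\tfrac12\|\alpha-\xi\|^2\Big\}.\tag{3.7}$$

By (3.5), $h(z)=0$, $h(\xi_i)=c_i$ and $-u_i\in\partial h(\xi_i)$. The function $h$ is proper, convex, lower semicontinuous and nonnegative. Its Moreau envelope $J$ is therefore convex, with 1-Lipschitz gradient, and $J(z)=0=\min_EJ$. We take $\bar\alpha=z$.

Since $x_i-\xi_i=-u_i\in\partial h(\xi_i)$, the minimum defining $J(x_i)$ is attained at $\xi_i$. Thus

$$\nabla J(x_i)=-u_i,\qquad D(x_i)=(u_i)_+,\qquad J(x_i)=c_i+\tfrac12\|u_i\|^2\ge\delta_N.$$

*Step 4: the spaces $V_k$.* Let $W_k$ be the closed span of the vectors $(u_j)_+$ of levels at most $k$. The points $x_i$ of level $k+1$ are dense in $W_k$, for $0\le k\le N$. By continuity, $D(W_k)\subset W_{k+1}$ and $J\ge\delta_N$ on $W_N$. Since $W_0=\{0\}$, induction gives $V_N\subset W_N$. □

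### 3.3 General applications

Theorem 3.5 uses one problem for all methods. For a given deterministic method, the problem can be taken finite-dimensional. Below, a method produces $q$ points in $N+1$ successive rounds, using only information from earlier rounds. The last round contains its output. A sequential method with $N$ evaluations has $q=N+1$. The numbers $L$ and $R$ are fixed and may be known to the method.

**Corollary 3.6.** Suppose that each point is a linear combination of the directions $D$ at points of earlier rounds. Suppose also that the coefficients are fixed functions of the earlier values of $J$ and of the inner products among the earlier gradients and directions. Let $n=(q+1)(2q+1)$ and $\Omega=\mathbb R^n_+$. Then there is a convex $J$ on $\mathbb R^n$, with $L$-Lipschitz gradient and a solution of norm $R$, such that all $q$ points have error at least $\delta_NLR^2$.

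**Proof.** Assume $L=R=1$ and run the method on the problem of Theorem 3.5, for which $J(\bar\alpha)=0$. Its points $x_1,\dots,x_q$ lie in $V_N$. Put

$$z=\bar\alpha,\qquad u_j=-\nabla J(x_j),\qquad c_j=J(x_j)-\tfrac12\|u_j\|^2.$$

The standard inequality

$$J(x)\ge J(x')+(\nabla J(x'),x-x')+\tfrac12\|\nabla J(x)-\nabla J(x')\|^2$$

gives $c_j\ge0$ and the first two lines of (3.5).

The Gram matrix of the $2q+1$ functions $z,u_j,(u_j)_+$ is determined by $n$ integrals. By Tchakaloff's theorem [2], the integral of an integrable map into $\mathbb R^n$ is a nonnegative combination of at most $n$ of its values. Evaluate our functions at the corresponding points and multiply by the square roots of the weights. We obtain vectors in $\mathbb R^n$ with the same Gram matrix, and the relations between $u_j$ and $(u_j)_+$, as well as $z\ge0$, are preserved.

Formula (3.7) interpolates these data on $\mathbb R^n$. By induction on the rounds, the method chooses the same coefficients and obtains the same function values. □

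**Remark 3.7.** Corollary 3.6 also holds on the cone of positive semidefinite $n\times n$ matrices. It holds as well on the SVM cone

$$\{\alpha\in\mathbb R^{2n}_+:(y,\alpha)=0\},\qquad y=(e,-e).$$

Use the isometries $U\alpha=\operatorname{diag}(\alpha)$ and $U\alpha=(\alpha_1,\dots,\alpha_n,\alpha_1,\dots,\alpha_n)/\sqrt2$, respectively, and the objective $J\circ U^*$. In both cases the projection of $Uv$ onto the new cone is $Uv_+$, so the run is unchanged.

If the cone is known only through $D$, the restriction to linear combinations can be removed. We use the classical resisting oracle argument [13].

**Corollary 3.8.** Let $n\ge2q+1$. Consider any deterministic method in $\mathbb R^n$ that learns about $(J,\Omega)$ only from the values $J(\alpha)$ and $D(\alpha)$ at its points. There are a polyhedral cone $\Omega$ and a convex $J$, with $L$-Lipschitz gradient and a solution of norm $R$, such that all $q$ points have error at least $\delta_NLR^2$.

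**Proof.** Let $J,\Omega,D,\bar\alpha$ refer to Theorem 3.5. After round $k$ we maintain a finite-dimensional subspace $F\subset V_k$ and an isometry $U:F\to\mathbb R^n$, starting with $F=\{0\}$.

To each point $\alpha$ of the next round, associate $x=U^*\alpha\in F$. Add the vectors $D(x)$ of this round to $F$. Extend $U$ so that the new orthogonal directions have images orthogonal to all points chosen so far. Answer with $J(x)$ and $UD(x)$. At the end, add $\bar\alpha$ to $F$ in the same way. These extensions are possible because $\dim F\le q+1$ and $n\ge2q+1$. They do not change any earlier $U^*\alpha$.

Let $\Omega_0\subset\Omega\cap F$ be the cone generated by $\bar\alpha$ and the vectors $D(x)$. Put $\Omega'=U\Omega_0$ and $J'=J\circ U^*$. By (2.1), $P_{\Omega'}(-\nabla J'(\alpha))=UD(x)$ at each chosen point, so all answers agree with $(J',\Omega')$. The point $U\bar\alpha$ is a solution. Every $x$ belongs to $V_N$, which gives the bound. □

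## 4 Application to the hard-margin SVM problem

The dual hard-margin SVM problem has the form (1.1) with

$$J(\alpha)=\tfrac12(A\alpha,\alpha)-(e,\alpha),\qquad\Omega=\{\alpha\in\mathbb R^n_+:(y,\alpha)=0\}.$$

Here $y$ is the vector of labels and $A$ is the kernel matrix with entries multiplied by $y_iy_j$. A solution exists when the two classes are strictly separable in feature space.

By Remark 3.7, the shape of this cone does not by itself permit acceleration. The quadratic form of $J$ does. The following algorithm adapts Nesterov's excessive gap technique [16]. It needs one evaluation of $D$ per iteration and keeps all points feasible.

**Algorithm (2)**

- Set $\tau_k=\dfrac2{k+3}$, $\mu_k=\dfrac{8L}{(k+1)(k+2)}$, $\alpha^0=0$ and $\beta^0=D(0)/\mu_0$.
- For $k\ge0$:
  - set $\gamma^k=(1-\tau_k)\alpha^k+\tau_k\beta^k$ and $v^k=D(\gamma^k)/\mu_{k+1}$;
  - set $\beta^{k+1}=(1-\tau_k)\beta^k+\tau_kv^k$;
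  - set $\alpha^{k+1}=(1-\tau_k)\alpha^k+\tau_k\beta^{k+1}$.

**Proposition 4.1.** Let $\Omega$ be any nonempty closed convex cone. Let $J$ be a convex quadratic whose Hessian $A$ satisfies $\|A\|\le L$, and suppose that (1.1) has a solution $\bar\alpha$. Then, for $N\ge1$, $\beta^{N-1}\in\Omega\cap V_N$ and

$$J(\beta^{N-1})-J(\bar\alpha)\le\frac{4L\|\bar\alpha\|^2}{N(N+1)}.$$

**Proof.** The inclusion follows by induction. Write $\|x\|_A^2=(Ax,x)$ and

$$T(\alpha,x)=J(\alpha)+(\nabla J(\alpha),x-\alpha)=J(x)-\tfrac12\|x-\alpha\|_A^2.$$

The function $T$ is affine in $x$. Because $J$ is quadratic, it is also concave in $\alpha$. Define

$$\varphi_\mu(\alpha)=\min_{x\in\Omega}\Big\{T(\alpha,x)+\tfrac\mu2\|x\|^2\Big\}\le J(\bar\alpha)+\tfrac\mu2\|\bar\alpha\|^2.$$

The minimum is attained at $D(\alpha)/\mu$. It suffices to prove that $J(\beta^k)\le\varphi_{\mu_k}(\alpha^k)$ for all $k$. This holds for $k=0$, since $\mu_0\ge L$.

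Assume it at step $k$. We omit the index $k$ and mark the index $k+1$ by a prime, so that $\mu'=(1-\tau)\mu$. For $x\in\Omega$, the optimality of $v$ for $\varphi_{\mu'}(\gamma)$ gives

$$T(\alpha',x)+\tfrac{\mu'}2\|x\|^2\ge T(\alpha',v)+\tfrac{\mu'}2\|v\|^2+(A(\alpha'-\gamma),x-v)+\tfrac{\mu'}2\|x-v\|^2.$$

Since $\alpha'-\gamma=\tau(\beta'-\beta)$, it follows that

$$\varphi_{\mu'}(\alpha')\ge T(\alpha',v)+\tfrac{\mu'}2\|v\|^2-\frac{L\tau^2}{2\mu'}\|\beta'-\beta\|_A^2.$$

Concavity and the induction hypothesis yield

$$\begin{aligned}
T(\alpha',v)+\tfrac{\mu'}2\|v\|^2&\ge(1-\tau)\Big[T(\alpha,v)+\tfrac\mu2\|v\|^2\Big]+\tau T(\beta',v)\\
&\ge(1-\tau)J(\beta)+\tau T(\beta',v)\\
&=J(\beta')+\tfrac{1-\tau}2\|\beta'-\beta\|_A^2.
\end{aligned}$$

Finally, $L\tau^2/\mu'=\frac{k+2}{2(k+3)}\le1-\tau$, which completes the induction. □

**Remark 4.2.** The order $1/N^2$ is optimal for quadratics on $\mathbb R^n_+$ when $n\ge2N+1$. Indeed, the tridiagonal example of [14, Section 2.1.2] has a nonnegative minimizer, and its spaces $V_k$ are supported on the first $k$ coordinates.

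## Conclusion

For methods that start at the origin and combine projected negative gradients, the optimal dimension-free rate on smooth convex problems is $1/N$ up to a power of $\log N$. Conic descent attains the rate $1/N$. For quadratic objectives, such as the dual hard-margin SVM, the optimal rate in the same class is $1/N^2$.

The lower bound does not apply to methods that project other vectors, such as gradient steps or averages of gradients. The hard functions are obtained by separation and compactness, and are not claimed to be strongly convex. It remains open to find explicit examples, to decide whether the logarithmic factor can be removed, and to determine the optimal rate under strong convexity.
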